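\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NB}{N_{\mathrm{BS}}}
\newcommand{\NM}{N_{\mathrm{MS}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Exact Recovery for Two-Stage Sparse and
Low-Rank Channel Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the recovery guarantee of Li, Fang, Li and Wang for a
two-stage millimeter wave channel estimator. The estimator completes
a low-rank matrix $AXB^T$ from some of its entries and then finds the
sparse matrix $X$ by $\ell_1$ minimization. The original proof quotes
a matrix completion theorem and then uses a restricted isometry lemma
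for two-sided measurements. We give a short proof that assumes
neither result and needs only three standard probability estimates.
The new step builds a dual certificate for the second stage by
repeatedly truncating a matrix while keeping its rows in the row
space of $B$. We also show that the two-sided lemma is false, so the
new argument repairs the original one.
\end{abstract}

\section{Introduction}
A millimeter wave (mmWave) channel with a few scattering clusters has
a beam space matrix that is both sparse and of low rank. Li, Fang, Li
and Wang \cite{LFLW} use the two structures in turn, by running
matrix completion and then $\ell_1$ minimization. Their main theorem
says that codebooks of size about $pL\log(N/pL)$ suffice, where $L$
is the number of clusters, $p$ is their angular width, and $N$ is the
ambient dimension.

Their proof has two parts. The first stage is referred to the long
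analysis of Cand\`es and Recht \cite{CR}. The second rests on
\cite[Lemma 1]{LFLW}, which asserts that $\ell_1$ minimization
recovers any matrix $X$ with $k$ nonzero rows and columns from
$AXB^T$ whenever $A$ and $B$ have small restricted isometry constants
of order $2k$. That assertion is false (Proposition \ref{prop}), and
we know of no other proof of the theorem.

In this paper, we treat the second stage by writing down a dual
certificate. We start from a matrix whose rows lie in the row space
$\cV$ of $B$ and which has a few entries that are too large. In each
row, we take the vector of large entries and replace it by its
nearest point of $\cV$ in the $\ell_\infty$ norm. The resulting
matrix has short columns, so a small block of unused rows of $A$
nearly cancels it. Repeating this step gives the certificate. Every
probability estimate in this construction concerns a single Gaussian
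matrix acting on vectors. For the first stage we include a compact
form of the argument of Gross \cite{Gross} and Recht \cite{Recht}, so
that no recovery theorem is taken for granted.

Section \ref{sec:model} fixes the model and reviews earlier work.
Section \ref{sec:main} states the theorem, derives it from two
lemmas, and compares it with the statement and proof in \cite{LFLW}.
Section \ref{sec:end} concludes, and the appendices prove the lemmas.

\section{System Model and Prior Work}\label{sec:model}
As in \cite{LFLW}, the $\NB\times\NM$ channel matrix is
\begin{equation}\label{eq:channel}
H=A_{\mathrm{BS}}XA_{\mathrm{MS}}^H,\qquad
X=\sum_{l=1}^L\alpha_l\beta_l^T\in\mathbb{C}^{N_1\times N_2}.
\end{equation}
The columns of $A_{\mathrm{BS}}$ and $A_{\mathrm{MS}}$ are unit-norm
steering vectors on grids of $N_1\ge\NB$ and $N_2\ge\NM$ angles. Each
$\alpha_l$ and $\beta_l$ has at most $p$ nonzero entries, and
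$pL\le\min\{N_1,N_2\}$. Thus $X$, which is called $H_v$ in
\cite{LFLW}, has rank at most $L$ and at most $pL$ nonzero rows and
columns. Codebooks $Z$ and $F$ with $N_Z$ and $N_F$ columns give
\[
Y=Z^HHF=AXB^H,
\]
where $A=Z^HA_{\mathrm{BS}}$ and $B=F^HA_{\mathrm{MS}}$. The receiver
sees $Y$ on a set $\Omega$ of $T$ positions. The analysis in
\cite{LFLW} models $A$ and $B$ as Gaussian matrices, and so do we.

The two-stage approach and the proof attempted in
\cite[Lemma 1]{LFLW} come from work of Bahmani and Romberg on
rank-one matrices \cite{BR1}. Matrices with few nonzero rows and
columns can also be recovered one side at a time \cite{FLS,BR2} or by
hierarchical thresholding \cite{FGJR}, but these are different
decoders. Dasarathy \emph{et al.} \cite{DSBN} study the same $\ell_1$
program as we do, for sparse binary $A$ and $B$ whose numbers of rows
grow at least like the square root of the ambient dimension.

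Several ideas below are borrowed. Dual certificates for $\ell_1$
minimization appear in \cite{Fuchs}. Correcting a certificate with
fresh measurements is the golfing scheme of Gross \cite{Gross}.
Repeated truncation was used by Lyubarskii and Vershynin \cite{LV},
and truncating without leaving a subspace is the idea behind
$K$-closedness in interpolation theory \cite{Pisier}. Inequality
\eqref{eq:width} is the width estimate of Kashin, Garnaev and
Gluskin, and its derivation from restricted isometry is standard
\cite{KT}. A similar gain from $\log N$ to $\log(N/k)$ is obtained
for dimension reduction, by other methods, in \cite{AK,Jain}.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the
operator, Frobenius and nuclear norms. The matrix norms $\|\cdot\|_1$
and $\|\cdot\|_\infty$ are entrywise. The letters $C,c$ denote
positive absolute constants that may change between occurrences. The
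proof of the theorem uses the following three facts.

\emph{(F1) Concentration} \cite{Ledoux}. If $g$ is a standard
Gaussian vector and $f$ is $1$-Lipschitz, then $|f(g)-\E f(g)|>u$ has
probability at most $2e^{-cu^2}$. The same bound holds for the event
$\sqrt m\,|\theta_1|>u$, where $\theta$ is a uniform unit vector in
$\mathbb{R}^m$.

\emph{(F2) Restricted isometry} \cite[Sec.~5]{BDDW}. Let
$\Psi\in\mathbb{R}^{m\times N}$ have i.i.d.\ $\mathcal{N}(0,1/m)$
entries, with $\kappa\le N$ and $m\ge C\kappa\log(eN/\kappa)$. Except
with probability $2e^{-cm}$,
\begin{equation}\label{eq:rip}
\tfrac12\|z\|_2^2\le\|\Psi z\|_2^2\le\tfrac32\|z\|_2^2
\end{equation}
for all real, and hence all complex, $\kappa$-sparse vectors $z$.

\emph{(F3) Matrix Bernstein inequality} \cite[Thm.~1.6]{Tropp}. Let
$n\ge2$, and let $\Phi$ be a random complex matrix with at most $n^2$
rows and columns. Suppose that $\|\Phi\|\le\beta$ and that
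$\|\E\Phi\Phi^H\|$ and $\|\E\Phi^H\Phi\|$ are at most $\nu$. Except
with probability $n^{-10}$, the average $\bar\Phi$ of $h$ independent
copies satisfies
\[
\|\bar\Phi-\E\Phi\|\le
C\Big(\sqrt{\frac{\nu\log n}{h}}+\frac{\beta\log n}{h}\Big).
\]

\section{Two-Stage Compressed Sensing Scheme}\label{sec:main}
\subsection{The Scheme}
The estimator of \cite{LFLW} solves, in order,
\begin{align}
&\min_{\hat Y}\ \|\hat Y\|_*
&&\text{s.t. }\hat Y_{ij}=Y_{ij},\ (i,j)\in\Omega,\label{eq:s1}\\
&\min_{\hat X}\ \|\hat X\|_1
&&\text{s.t. }A\hat XB^H=\hat Y,\label{eq:s2}
\end{align}
and returns $\hat H=A_{\mathrm{BS}}\hat XA_{\mathrm{MS}}^H$.

\subsection{Theoretical Results}
The following is \cite[Theorem 1]{LFLW}. The logarithms are written
here with the grid sizes, while \cite{LFLW} prints the antenna
counts. Section \ref{sec:disc} derives the printed form for grids of
bounded oversampling and shows that it fails for arbitrary grids.

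\begin{theorem}\label{thm}
Fix a channel \eqref{eq:channel}. Let
$A\in\mathbb{R}^{N_Z\times N_1}$ and $B\in\mathbb{R}^{N_F\times N_2}$
have i.i.d.\ $\mathcal{N}(0,1/N_Z)$ and $\mathcal{N}(0,1/N_F)$
entries, let $\Omega$ be a uniform set of $T$ positions, and let
$A,B,\Omega$ be independent. Put $n=\max\{N_Z,N_F\}$. There are
absolute constants $c_1,\dots,c_6>0$ such that, if
\begin{align}
N_Z&\ge c_1\,pL\log(eN_1/pL),\label{eq:c1}\\
N_F&\ge c_2\,pL\log(eN_2/pL),\label{eq:c2}\\
T&\ge c_3\,n^{5/4}L\log n,\label{eq:c3}
\end{align}
then both programs have unique solutions, and $\hat H=H$, with
probability greater than
\begin{equation}\label{eq:prob}
(1-c_4n^{-3})(1-2e^{-c_5N_Z})(1-2e^{-c_6N_F}).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $m_1=N_Z$, $m_2=N_F$ and $k=pL$, and take $c_3=1$. We use one
lemma for each stage. They are proved in Appendices \ref{app:A} and
\ref{app:B}.

\begin{lemma}\label{lem:1}
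Let $X$ be fixed, of rank at most $L$, and assume \eqref{eq:c3}.
Except with probability $Cn^{-3}$, the matrix $Y=AXB^T$ is the unique
solution of \eqref{eq:s1}.
\end{lemma}

\begin{lemma}\label{lem:2}
Let $X$ be fixed, with at most $k$ nonzero rows and columns, and
assume \eqref{eq:c1} and \eqref{eq:c2} with $c_1=c_2$ large enough.
Except with probability $Cn^{-3}+2e^{-cm_1}+2e^{-cm_2}$, the matrix
$X$ is the unique solution of \eqref{eq:s2} with $\hat Y=AXB^T$.
\end{lemma}

Since $T\le m_1m_2$, condition \eqref{eq:c3} forces
$\min\{m_1,m_2\}\ge n^{1/4}\log n$. The failure probabilities in the
two lemmas therefore add up to less than $c_4n^{-3}$ for a suitable
$c_4$. This gives \eqref{eq:prob} with $c_5=c_6=1$, because its last
two factors then lie in $(0,1)$.
\end{IEEEproof}

\subsection{Discussions}\label{sec:disc}
\emph{The logarithms.} The conditions printed in \cite{LFLW} contain
$\log(\NB/pL)$ and $\log(\NM/pL)$, and that paper works with $pL$
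much smaller than the dimensions. If $2pL\le\NB$ and $N_1\le\rho\NB$,
then
\[
\log(eN_1/pL)\le\big(1+\log_2(e\rho)\big)\log(\NB/pL),
\]
and likewise for $\NM$. So Theorem \ref{thm} gives the printed
conditions for every fixed oversampling factor $\rho$.

Some restriction on the grid is necessary. Take $p=L=1$ and
$X=e_1e_1^T$, observe all of $Y$, and let $N_1\to\infty$ with the
other dimensions fixed. With probability tending to one, $2Ae_1$ lies
in the convex hull of the other columns of $A$. In that case
$\|\hat H\|_F\le\|\hat X\|_1\le1/2$, whereas $\|H\|_F=1$. The proof
in \cite{LFLW} also needs $N_1$ and $N_2$ in the logarithms, since it
applies (F2) to $A$ and $B$.

\emph{The original lemma.} The proof of \cite[Lemma 1]{LFLW} sorts
the entries of the error by size into groups of $k^2$. It then treats
each group as if it occupied only $k$ rows and $k$ columns, which
need not be so. No choice of the isometry constant saves the lemma.

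\begin{proposition}\label{prop}
For every $\delta\in(0,1)$ there are an integer $k$, matrices $A,B$
whose restricted isometry constants of order $2k$ are at most
$\delta$, and matrices $X,X'$ such that $X$ has $k$ nonzero rows and
columns, $AX'B^T=AXB^T$, and $\|X'\|_1<\|X\|_1$.
\end{proposition}

\begin{IEEEproof}
Let $\epsilon=\delta/6$. Split a Haar orthogonal matrix of order
$D=k+2d$ into blocks $W_0,W_1,W_2$ of $k$, $d$ and $d$ rows, and put
$\lambda=\sqrt{D/d}$. Take $d=Kk$ with $K=K(\epsilon)$ a large
integer. With positive probability, the scaled random projections
$\lambda W_1$ and $\lambda W_2$ both preserve the norms of all
$2k$-sparse vectors within a factor $1\pm\epsilon$; see \cite{DG} and
\cite[Thm.~5.2]{BDDW}. Let $k$ be a power of two, let $O$ be a
$k\times k$ Hadamard matrix divided by $\sqrt k$, and set
\[
A=\begin{pmatrix}I_k&\epsilon W_0\\0&\lambda W_1\end{pmatrix},\qquad
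B=\begin{pmatrix}O&\epsilon W_0\\0&\lambda W_2\end{pmatrix}.
\]
These preserve the norms of $2k$-sparse vectors within
$1\pm2\epsilon$, so their isometry constants are at most $\delta$.
Both $X=\diag(\epsilon^2O,0)$ and $X'=\diag(0,I_D)$ have the image
$\diag(\epsilon^2I_k,0)$. For large $k$,
$\|X'\|_1=(2K+1)k<\epsilon^2k^{3/2}=\|X\|_1$.
\end{IEEEproof}

Here $A$ and $B$ are dependent and $X$ has rank $k$, so the example
contradicts neither Theorem \ref{thm} nor the rank-one statement in
\cite{BR1}. It shows that a proof of Lemma \ref{lem:2} must use more
than the two isometry constants. Ours uses the independence of $A$
from $B$ and $X$.

\section{Conclusions}\label{sec:end}
We proved the two-stage recovery guarantee from (F1)--(F3) by
constructing a certificate for each stage. The first construction is
known. The second is a single induction, and it replaces a lemma that
does not hold. Like the original theorem, our result concerns each
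fixed channel. We have not determined whether one draw of $A$ and $B$
serves all matrices $X$ in Lemma \ref{lem:2} at once.

\appendices

\section{Proof of Lemma \ref{lem:1}}\label{app:A}
This is the golfing argument of \cite{Gross,Recht}, written for our
complex matrix $Y$. We may assume that $n$ exceeds any given absolute
constant. Let $M=m_1m_2$, let $e_a$ be the matrix unit at position
$a$, and let $Y=U\Sigma V^H$ be a compact singular value
decomposition. Put $W_0=UV^H$, and define orthogonal projections by
\[
\cP^\perp W=(I-UU^H)W(I-VV^H),\qquad \cP=I-\cP^\perp.
\]

The law of $Y$ is unchanged if $U$ and $V$ are multiplied by
independent Haar orthogonal matrices. By (F1), a Haar matrix $O$ of
order $m\le n$ satisfies
$\|Ox\|_\infty\le C\sqrt{(\log n)/m}\,\|x\|_2$ for a fixed complex
$x$, except with probability $n^{-10}$. Apply this to the columns of
$U$ and $V$. Their rows then have squared norms at most
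$CL(\log n)/m_1$ and $CL(\log n)/m_2$. Apply it also to the columns
of $UV^H$, with the rotation of $V$ held fixed. Except with
probability $Cn^{-3}$, we obtain for all $a$
\[
M\|\cP e_a\|_F^2\le\mu,\qquad
\|W_0\|_\infty\le C\sqrt{L/M}\,\log n,
\]
where $\mu=CnL\log n$. Fix such a $Y$.

Draw $b=\lceil3\log_2(2n)\rceil$ batches, each of
$h=\lfloor T/b\rfloor\ge cn^{5/4}L$ independent uniform positions.
Adding random positions until $T$ distinct ones are present gives a
uniform set, so we may assume that all batches lie in $\Omega$. For
$0\le t<b$, let $\cR_tW$ be the average of $MW_ae_a$ over the
positions $a$ in batch $t$. For fixed $W$, except with probability
$Cn^{-8}$,
\begin{align}
\|\cP\cR_t\cP-\cP\|&\le\tfrac12,\label{eq:b1}\\
\|\cP(\cR_t-I)W\|_\infty&\le\tfrac12\|W\|_\infty,\label{eq:b2}\\
\|(\cR_t-I)W\|&\le C\sqrt{Mn(\log n)/h}\,\|W\|_\infty.\label{eq:b3}
\end{align}
To see this, normalize $\|W\|_\infty=1$, note that
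$\mu(\log n)/h\to0$, and apply (F3) with the following data, once for
each position $a'$ in the second line.
\[
\begin{array}{c|ccc}
&\Phi&\beta&\nu\\ \hline
\eqref{eq:b1}&M\langle\cP e_a,\cdot\,\rangle\cP e_a&\mu&\mu\\
\eqref{eq:b2}&MW_a\langle e_{a'},\cP e_a\rangle&\mu&\mu\\
\eqref{eq:b3}&MW_ae_a&M&Mn
\end{array}
\]

Set $W_{t+1}=\cP(I-\cR_t)W_t$ and $Q=\sum_{t<b}\cR_tW_t$. Since $W_t$
is independent of batch $t$, the three bounds hold at every step,
except with probability $Cn^{-3}$. Then
$\|W_t\|_\infty\le2^{-t}\|W_0\|_\infty$, and so
$\|W_b\|_F\le n2^{-b}\le1/(8M)$. The matrix $Q$ is supported on
$\Omega$, satisfies $\cP Q=W_0-W_b$, and has
\[
\|\cP^\perp Q\|\le\sum_{t<b}\|(\cR_t-I)W_t\|
\le\frac{C\log^{3/2}n}{n^{1/8}}\le\frac12.
\]

Let $E\ne0$ vanish on $\Omega$. From $\cR_0E=0$ and \eqref{eq:b1},
\[
\|\cP E\|_F\le2\|\cP\cR_0\cP^\perp E\|_F\le2M\|\cP^\perp E\|_*.
\]
In particular, $\cP^\perp E\ne0$. Since $\langle Q,E\rangle=0$,
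\begin{align*}
|\langle W_0,E\rangle|
&\le\|W_b\|_F\|\cP E\|_F+\tfrac12\|\cP^\perp E\|_*\\
&\le\tfrac34\|\cP^\perp E\|_*.
\end{align*}
The sum of $W_0$ and the polar factor of $\cP^\perp E$ has operator
norm one. Pairing it with $Y+E$ gives
\[
\|Y+E\|_*\ge\|Y\|_*+\Re\langle W_0,E\rangle+\|\cP^\perp E\|_*
>\|Y\|_*.
\]
This proves the lemma.

\section{Proof of Lemma \ref{lem:2}}\label{app:B}
Assume that $X$ is supported on $S\times S$, where $S=\{1,\dots,k\}$.
Put
\[
N=\max\{N_1,N_2,m_1,m_2\},\qquad q=4+\log(N/k).
\]
After transposing if necessary, $N$ is $N_1$ or $m_1$. In either
case, a large $c_1$ makes $m_1/(kq)$ as large as we wish. For $N=N_1$
this is \eqref{eq:c1}. For $N=m_1$ it follows from $m_1/k\ge c_1$,
since $x/(4+\log x)\to\infty$.

Condition on $B$ and on the first $k$ columns $A_S$ of $A$. By (F2),
except with probability $2e^{-cm_1}+2e^{-cm_2}$, the bounds
\eqref{eq:rip} hold for $A_S$ on all vectors and for $B$ on all
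vectors with at most $81k$ nonzero entries.

It suffices to find a matrix $Q=A^T\Lambda B$ such that
\begin{equation}\label{eq:cert}
Q=\sgn X\ \text{on }S\times S,\qquad |Q_{ij}|<1\ \text{elsewhere}.
\end{equation}
Here $\sgn x=x/|x|$ and $\sgn0=0$. Indeed, every feasible $X'$ then
satisfies
$\|X'\|_1\ge\Re\langle Q,X'\rangle=\Re\langle Q,X\rangle=\|X\|_1$.
Equality forces $X'$ to be supported on $S\times S$, and then $X'=X$
because $A_S$ and $B_S$ are injective.

\subsection{The First $k$ Rows of the Certificate}
Let $\cV$ be the complex span of the rows of $B$. Given $z\in\ker B$,
sort its entries by decreasing modulus into blocks $z_0,z_1,\dots$ of
size $81k$. Then $\sum_{i\ge1}\|z_i\|_2\le\|z\|_1/(9\sqrt k)$, and
\eqref{eq:rip} gives $\|z_0\|_2\le\sqrt3\sum_{i\ge1}\|z_i\|_2$. Hence
$\|z\|_2\le\|z\|_1/(3\sqrt k)$. By duality, every
$x\in\mathbb{C}^{N_2}$ satisfies
\begin{equation}\label{eq:width}
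\min_{v\in\cV}\|x-v\|_\infty
=\max_{\substack{Bz=0\\ \|z\|_1\le1}}|\langle x,z\rangle|
\le\frac{\|x\|_2}{3\sqrt k}.
\end{equation}

If $x$ is supported on $S$, this error is at most $\|x\|_\infty/3$.
Approximate a row of $\sgn X$ in this way, then approximate the part
of the error that lies on $S$, and so on. The sum of the approximants
lies in $\cV$, agrees with the given row on $S$, and has modulus at
most $\frac13+\frac19+\dots=\frac12$ elsewhere. Let $Q_1$ be the
$k\times N_2$ matrix of these sums. Its columns have $\ell_2$ norm at
most $\sqrt k$.

\subsection{Two Gaussian Estimates}
Let $G$ be a standard Gaussian matrix with $d$ rows and at most $N$
columns, and let $w,r$ be fixed complex vectors. For an absolute
constant $C_0\ge1$, except with probability $CN^{-5}$,
\begin{align}
\|G^Tw\|_q&\le C_0\sqrt q\,N^{1/q}\|w\|_2,\label{eq:g1}\\
\|r-d^{-1}G^TGr\|_q&\le C_0\sqrt{q/d}\,N^{1/q}\|r\|_2,\label{eq:g2}
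\end{align}
where \eqref{eq:g2} requires $d\ge\log N$.

It is enough to check this for real unit vectors. Put
$\gamma=\sqrt q\,N^{1/q}$. Since $e^x\ge x$, we have
$\gamma\ge\sqrt{\log N}$. A standard Gaussian vector $g$ of dimension
at most $N$ has $\E\|g\|_q\le\gamma$, and $\|\cdot\|_q$ is
$1$-Lipschitz. So (F1) gives $\|g\|_q\le C\gamma$, which is
\eqref{eq:g1}. Next, $Gr$ is independent of $G(I-rr^T)$. Hence
$G^TGr$ has the law of
\[
\chi^2r+\chi\,(g-\langle r,g\rangle r),
\]
where $\chi=\|Gr\|_2$ and $g$ is an independent standard Gaussian
vector. By (F1), both $|\chi-\sqrt d|$ and $|\langle r,g\rangle|$ are
at most $C\sqrt{\log N}$. Thus $\chi\le C\sqrt d$ and
$|\chi^2/d-1|\le C\gamma/\sqrt d$. Since $\|r\|_q\le1$, this gives
\eqref{eq:g2}.

\subsection{The Remaining Rows}
Set
\[
s=\lceil\log_4k\rceil,\quad \tau_t=2^{-t-3},\quad
d_t=\lceil64C_0^2\,kq\,\tau_t\rceil.
\]
For $0\le t<s$ we have $d_t\ge q\sqrt k\ge\log N$. Also
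$k+\sum_{t<s}d_t\le Ckq\le m_1$. Choose an orthogonal matrix $O$,
depending only on $A_S$, such that
\[
\sqrt{m_1}\,OA=\begin{pmatrix}J&G\\0&G'\end{pmatrix},
\qquad J\in\mathbb{R}^{k\times k}.
\]
Then $\|J^{-1}\|\le\sqrt{2/m_1}$, and $G,G'$ are independent standard
Gaussian matrices. Take disjoint blocks $G_0,\dots,G_{s-1}$ of rows
of $G'$, where $G_t$ has $d_t$ rows.

We construct matrices $D_0,\dots,D_s$, with rows in $\cV$, whose
columns satisfy
\begin{equation}\label{eq:ind}
\|D_te_j\|_q\le\tau_t^2N^{1/q}\qquad\text{for all }j.
\end{equation}
Start with $D_0=G^TJ^{-T}Q_1$. By \eqref{eq:g1}, its columns have
$\ell_q$ norm at most $C_0\sqrt{2kq/m_1}\,N^{1/q}$. This gives
\eqref{eq:ind} for $t=0$, because $m_1/(kq)$ is large.

Given $D_t$ with $t<s$, write $\tau=\tau_t$. Let $P$ keep the entries
of $D_t$ of modulus greater than $\tau$ and be zero elsewhere. By
\eqref{eq:ind}, the choice of $q$, and $\tau<e^{-2}$,
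\begin{equation}\label{eq:spike}
\|Pe_j\|_2^2\le\tau^{2-q}\|D_te_j\|_q^q
\le N\tau^{q+2}\le\tau^6k^2/N.
\end{equation}
Obtain $R_t$ by replacing each row $P_i$ of $P$ with a nearest point
of $\cV$ in the $\ell_\infty$ norm, say the one of least $\ell_2$
norm. The distance moved has two bounds. It is at most $\tau$,
because the corresponding row of $D_t$ belongs to $\cV$. Therefore
\begin{equation}\label{eq:flat}
\|D_t-R_t\|_\infty\le2\tau.
\end{equation}
It is also at most $\|P_i\|_2/\sqrt k$, by \eqref{eq:width}. Summing
squares over the rows and using \eqref{eq:spike}, we get
\[
\|R_te_j\|_2\le\|Pe_j\|_2+\|P\|_F/\sqrt k\le2\tau^3\sqrt k.
\]
Now put
\[
D_{t+1}=R_t-d_t^{-1}G_t^TG_tR_t.
\]
Its rows lie in $\cV$. Since $G_t$ is independent of $R_t$,
\eqref{eq:g2} gives
\[
\|D_{t+1}e_j\|_q\le2C_0\sqrt{kq/d_t}\,\tau^3N^{1/q}
\le\tfrac14\tau^2N^{1/q},
\]
which is \eqref{eq:ind} for $t+1$. The induction uses \eqref{eq:g1}
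and \eqref{eq:g2} at most $(s+1)N_2\le N^2$ times. It therefore fails
with probability at most $CN^{-3}\le Cn^{-3}$.

Finally, define
\[
Q_2=D_0-\sum_{t<s}d_t^{-1}G_t^TG_tR_t
=\sum_{t<s}(D_t-R_t)+D_s.
\]
We have $N^{1/q}\le ek$ and $\tau_s^2\le1/(64k)$. So \eqref{eq:flat}
and \eqref{eq:ind} give
\[
\|Q_2\|_\infty\le\sum_{t<s}2\tau_t+\tau_s^2N^{1/q}
\le\frac12+\frac e{64}<1.
\]
Stack $Q_1$ above $Q_2$ to form $Q$. Then $Q=(\sqrt{m_1}\,OA)^TW$,
where $W$ consists of the block $J^{-T}Q_1$, the blocks
$-d_t^{-1}G_tR_t$, and zero rows. All rows of $W$ lie in $\cV$, so
$Q$ has the form $A^T\Lambda B$. It satisfies \eqref{eq:cert}, and
the lemma follows.

\end{document}
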